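# Horn-Shaped Feedback Motion Prediction and Travel Time Bounds for Safe Unicycle Robot Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A governed unicycle robot may pursue a goal only while its predicted motion is free of collisions, so the shape of the prediction limits its speed. The known conic, triangular and diamond-shaped predictions all contain the segment from the robot to its goal, which the robot in general does not follow. We introduce a closed-form, horn-shaped prediction for the standard unicycle forward motion control. For all control gains, it is positively inclusive and lies inside the truncated ice-cream cone of İşleyen, van de Wouw and Arslan. If the angular gain exceeds the linear gain, it is locally Lipschitz, and its error is cubic rather than linear in a small heading error. We then bound the travel time through a corridor of clearance $\varepsilon$ around a smooth path whose curvature and curvature derivative do not vanish. Every prediction that contains the robot-to-goal segment needs time $\Omega(\varepsilon^{-1/2})$. When the angular gain is twice the linear gain, the horn with a suitably tuned governor needs only $O(\varepsilon^{-1/3})$. For this control, no prediction and no fixed gain ratio gives a better exponent.

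## I. Introduction

Differential drive robots often work in aisles and passages that are only slightly wider than their bodies. One reliable way to move there is to drive towards a nearby goal with a simple controller, and to advance that goal only when a bound on the resulting motion fits in the free space. The goal can then be frozen at any moment without causing a collision. Since the commanded speed scales with the distance to the goal, a loose bound makes the robot slow.

In this paper, we replace the motion cones of [1] by a thin region between two explicit spirals. We also determine, up to constant factors, how travel time in a narrow curved corridor depends on the choice of prediction.

### A. Motivation and Relevant Literature

İşleyen, van de Wouw and Arslan [1] showed that the forward-controlled unicycle stays in an ice-cream cone, and in a truncated version of it, and that both sets shrink along the motion. Later work obtained other bounds by changing the controller: a triangle for adaptive headway control [2], a triangle and a diamond for angular feedback linearization [3], and a convex hull of four points for dual-headway pose control [4]. Each of these sets contains the segment from the robot to the goal. We show that this shared feature limits the attainable speed, even for the convex hull of the exact trajectory.

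Our construction borrows from guidance theory. Under proportional navigation, the heading turns at a constant multiple of the line-of-sight rate. The trajectories towards a fixed target are then known in closed form [5], and they are sinusoidal spirals. The multiple two gives circular arcs, which underlie pure pursuit [6] and the guidance law of Park, Deyst and How [7]. We treat the control of [1] as proportional navigation with a varying multiple, and use these classical curves as barriers.

Reference governors [8], [9] and time governors [10] turn motion predictions into safe navigation laws. Control barrier corridors [11] select goals by a barrier inequality instead. The benefit of accurate prediction for travel time is demonstrated numerically in [1]–[3], [9], [10], but we know of no matching upper and lower bounds for it. Our exponents mirror the classical orders of approximation of curves by polygons [12] and by circular arcs [13].

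### B. Contributions and Organization of the Paper

Section II introduces motion horns as the exact motion ranges of classes of unicycle controls, with the truncated cone of [1] as the widest case. Theorem 1 tightens that cone for all gains, and gives cubic accuracy when the ratio $\lambda$ of angular to linear gain is at least one. Section III proves Lipschitz continuity, safety and convergence for governed path following when $\lambda>1$. Section IV proves travel time bounds (Theorems 2 and 3). For a simple $C^4$ path whose curvature and curvature derivative never vanish, they give the following exact orders for the least certified travel time as the clearance $\varepsilon$ tends to zero.

| Motion prediction | $\lambda\neq2$ | $\lambda=2$ |
|---|---|---|
| Lyapunov ball | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Ice-cream cone, truncated or not | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
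| Convex hull of the exact trajectory | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| **Motion horn** | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ |
| Exact trajectory | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ |

Section V concludes, and the Appendix contains the proofs.

## II. Unicycle Dynamics, Control, & Prediction

This section describes unicycle motion through a scalar turning index, and converts bounds on that index into bounds on the position.

### A. Kinematic Unicycle Robot Model

We identify the plane with $\mathbb C$. A unicycle with position $x$, orientation $\theta$ and locally bounded velocity inputs $v,\omega$ obeys

$$\dot x=ve^{i\theta},\qquad \dot\theta=\omega. \tag{1}$$

For a goal $y\ne x$, write $y-x=re^{i\alpha}$. The heading error is $\phi=\alpha-\theta$, taken in $[-\pi,\pi)$. For a fixed goal,

$$\dot r=-v\cos\phi,\qquad \dot\alpha=\frac{v\sin\phi}{r},\qquad \dot\phi=\dot\alpha-\omega. \tag{2}$$

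When $v>0$ and $0<|\phi|<\pi/2$, we call $n:=\omega/\dot\alpha-1$ the *turning index*. In the increasing variable $\tau=\log(r(0)/r)$, (2) becomes

$$\frac{d\alpha}{d\tau}=\tan\phi,\qquad \frac{d}{d\tau}\sin\phi=-n\sin\phi. \tag{3}$$

### B. Unicycle Forward Motion Control

The forward motion control of [1], with gains $\kappa_v,\kappa_\omega>0$, is

$$v=\kappa_v r\max(0,\cos\phi),\qquad \omega=\kappa_\omega\phi, \tag{4}$$

with $v=\omega=0$ at $x=y$. Put $\lambda:=\kappa_\omega/\kappa_v$ and

$$N(\phi):=\frac{2\lambda\phi}{\sin2\phi}-1,\qquad \nu:=\max(\lambda-1,0), \tag{5}$$

where $N(0)=\lambda-1$. For $|\phi|<\pi/2$, let $I(\phi)$ be the closed interval with endpoints $N(\phi)$ and $\nu$.

**Lemma 1** *(Nested Index Range)* Apply (4) with a fixed goal $y\neq x(0)$. A robot with $|\phi|\ge\pi/2$ turns in place, with $|\phi|$ decreasing, until it enters the positively invariant region $0<|\phi|<\pi/2$. In that region, the turning index is $N(\phi)$, the distance $r$ decays exponentially, and

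$$I(\phi(t'))\subseteq I(\phi(t))\qquad\forall t'\ge t.$$

*Proof.* See Appendix A.

### C. Unicycle Feedback Motion Prediction

Let $\Gamma=\Gamma_y(x,\theta)$ be the closure of the position trajectory of (4) from $(x,\theta)$ towards a fixed goal $y$. A *motion prediction* assigns to each $(x,\theta,y)$ a closed set $\mathcal M\supseteq\Gamma$. It is *positively inclusive* if $\mathcal M(t')\subseteq\mathcal M(t)$ for $t'\ge t$ along every fixed-goal trajectory.

#### 1) Circular and Conic Motion Range Prediction

Let $B(y,r)$ denote a closed disk. The ball, ice-cream cone and truncated ice-cream cone of [1] are

$$\begin{aligned}
\mathcal M_{B}&=B(y,r),\\
\mathcal M_{IC}&=\operatorname{conv}\big(x,\,B(y,r|\sin\phi|)\big),\\
\mathcal M_{TC}&=\operatorname{conv}\big(x,\,y,\,x+re^{i\theta}\cos\phi\big)\cup B(y,r|\sin\phi|),
\end{aligned}$$

where both cones are replaced by the ball if $|\phi|>\pi/2$. All three are positively inclusive, and $\Gamma\subseteq\mathcal M_{TC}\subseteq\mathcal M_{IC}\subseteq\mathcal M_B$ [1, Propositions 1, 2, 4–8].

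#### 2) Motion Range under a Bounded Turning Index

Let $0<\rho\le1$ and $0<\phi\le\pi/2$. By (3), while the distance falls from $r$ to $\rho r$ at a constant index $n$, the line of sight turns by

$$\beta_n(\rho,\phi):=\frac{\phi-\arcsin(\rho^n\sin\phi)}{n}. \tag{6}$$

We set $\beta_0=\tan\phi\,\log(1/\rho)$ for $\phi<\pi/2$, $\beta_\infty=0$, and $\beta_n=+\infty$ if $\rho^n\sin\phi>1$.

Let $I=[a,b]\subseteq[-1,\infty]$, with $a<\infty$ and $b\ge0$. For $0<\phi<\pi/2$, define

$$K_I(\phi):=\operatorname{cl}\big\{\rho e^{i\beta}\ \big|\ 0<\rho\le1,\ \beta\in\mathbb R,\ \beta_b(\rho,\phi)\le\beta\le\beta_a(\rho,\phi)\big\}. \tag{7}$$

Let $K_I(-\phi)$ be its complex conjugate, and let $K_I(0)=[0,1]$. The *motion horn* with index range $I$ is $\mathcal H_I:=y+(x-y)K_I(\phi)$.

A motion of (1) is *$I$-admissible* if $v>0$, $x\ne y$ and $0<|\phi|<\pi/2$ throughout, and its turning index lies in $I$ almost everywhere.

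**Proposition 1** *(Exact Motion Range of a Control Class)* Fix a goal and an initial pose with $0<|\phi|<\pi/2$.

1. Every $I$-admissible motion satisfies $x(t')\in\mathcal H_I(t')\subseteq\mathcal H_I(t)$ for $t'\ge t$.
2. $\mathcal H_I(0)$ is the closure of the set of positions reached by $I$-admissible motions.
3. $\mathcal H_{[-1,\infty]}=\mathcal M_{TC}$.

*Proof.* See Appendix B.

Thus the truncated cone is the best bound if one knows only that the robot never steers away from its goal. Narrower index ranges still allow for uncertainty. For example, suppose the gains in (4) vary in time with ratio at least $\lambda_0\ge1$, and the speed saturates at a positive level. Then the index lies in $[\lambda_0-1,\infty]$.

#### 3) Horn-Shaped Motion Range Prediction

For the control (4), we define

$$\mathcal M_H:=y+(x-y)K(\phi),\qquad K(\phi):=K_{I(\phi)}(\phi)\quad\text{for }|\phi|<\pi/2. \tag{8}$$

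For $\pi/2\le\phi\le\pi$, let $K(\phi)$ be the unit disk if $\lambda\le1$. If $\lambda>1$, let

$$K(\phi):=\operatorname{cl}\big\{\rho e^{i\beta}\ \big|\ 0<\rho\le1,\ \beta_\nu(\rho,\tfrac\pi2)\cos\phi\le\beta\le\beta_\nu(\rho,\tfrac\pi2)\big\}. \tag{9}$$

Negative angles are again handled by conjugation, and $\mathcal M_H=\{y\}$ at $x=y$. The factor $\cos\phi$ widens the horn until it covers both turning directions at $\phi=\pm\pi$.

**Theorem 1** *(Horn-Shaped Unicycle Motion Prediction)* The following hold for the control (4).

1. For all gains and poses, $\mathcal M_H$ is a positively inclusive motion prediction.
2. For all gains and poses, $\mathcal M_H\subseteq\mathcal M_{TC}$. The inclusion is proper if $0<|\phi|<\pi/2$.
3. If $\lambda\ge1$ and $|\phi|<\pi/2$, then
$$\max_{z\in\mathcal M_H}\operatorname{dist}(z,\Gamma)\le\frac{2\,r\,|\phi|^3}{3\lambda\cos^3\phi}.$$
4. If $\lambda\ge1$ and $|\phi|\le\pi/4$, then every set containing the segment $[x,y]$ has a point at distance at least $c'_\lambda r|\phi|$ from $\Gamma$, where $c'_\lambda>0$ depends only on $\lambda$.

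*Proof.* See Appendix C.

For the ratio $\lambda=1.5$ used in [1] and a heading error of $10^\circ$, the horn lies within $0.0025\,r$ of the trajectory, while the disk in $\mathcal M_{TC}$ has radius about $0.17\,r$. For $\lambda=2$ and $0<|\phi|<\pi/2$, the outer edge of the horn is the pure pursuit arc from $x$ to $y$.

## III. Safe Unicycle Robot Navigation

We now show that the horn can take the place of the cones in governed navigation. Let $\mathcal F\subset\mathbb C$ be the compact set of collision-free positions. Let $P:[0,L]\to\operatorname{int}\mathcal F$ be a reference path parametrized by arc length.

### A. Unicycle Motion Safety Assessment

The *safety level* of a prediction is $\sigma:=\operatorname{dist}(\mathcal M,\mathbb C\setminus\mathcal F)$.

**Proposition 2** *(Lipschitz Safety Level)* If $\lambda>1$, then $\mathcal M_H$ is locally Lipschitz in $(x,\theta,y)$ with respect to the Hausdorff distance, including at $x=y$ and at $\phi=\pm\pi$. Its safety level is therefore locally Lipschitz.

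*Proof.* See Appendix D.

### B. Unicycle-Governor Navigation Dynamics

Given a positive Lipschitz speed profile $w$ and a gain $\kappa_g>0$, we couple (1) and (4) with

$$y=P(s),\qquad \dot s=\min\big(w(s),\kappa_g\sigma\big)\quad\text{for }s<L, \tag{10}$$

and hold $s$ at $L$ once it arrives there. This is the governor of [1] written along an integral curve of its reference field, in the form of a time governor [10]. Since (4) is discontinuous, solutions are understood in the sense of Carathéodory.

**Proposition 3** *(Safe & Convergent Navigation)* Let $\lambda>1$, and use $\mathcal M_H$ in (10). Every solution on $[0,\infty)$ that starts with $\sigma>0$ satisfies $x(t)\in\mathcal M_H(t)\subseteq\mathcal F$ for all $t$, and $x(t)\to P(L)$.

*Proof.* See Appendix E.

## IV. Travel Time in a Corridor Environment

This section gives an analytic counterpart of the corridor simulations in [1]. Let $P$ be injective and of class $C^4$, with tangent angle $\vartheta$ and curvature $k=\vartheta'$. The free space is the corridor

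$$\mathcal F_\varepsilon:=\{z\mid\operatorname{dist}(z,P)\le\varepsilon\}.$$

A *run* is a solution of (1) and (4) from the pose $(P(0),\vartheta(0))$ under an arbitrary measurable goal signal $y(t)$, which may jump and may leave the path. The run is *certified* by $\mathcal M$ if $\mathcal M(t)\subseteq\mathcal F_\varepsilon$ at all times. Let $T_{\mathcal M}(\varepsilon)$ be the infimum, over certified runs, of the time needed to reach $B(P(L),\varepsilon)$. We write $T_B,T_{IC},T_{TC},T_H$ for the predictions above. All asymptotics are for fixed $P$ as $\varepsilon\to0$.

### A. Lower Bounds for Every Governor

The speed is at most $\kappa_vr$, so the main task is to bound the distance $r$ to a certified goal.

**Lemma 2** *(Safe Lookahead Distance)* Let $\varepsilon_j\to0$, and consider poses and goals with $x_j\to P(s)$ and $0<r_j\to0$.

1. If $[x_j,y_j]\subseteq\mathcal F_{\varepsilon_j}$, then $\liminf\varepsilon_j/r_j^2\ge|k(s)|/16$.
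2. If $\Gamma_j\subseteq\mathcal F_{\varepsilon_j}$ and $\lambda\ne2$, then $\liminf\varepsilon_j/r_j^2\ge c_\lambda|k(s)|$, where $c_\lambda>0$ depends only on $\lambda$.
3. If $\Gamma_j\subseteq\mathcal F_{\varepsilon_j}$ and $\lambda=2$, then $\liminf\varepsilon_j/r_j^3\ge|k'(s)|/192$.

*Proof.* See Appendix F.

If $P$ is itself a closed-loop trajectory, a single fixed goal takes the robot through the corridor. To exclude such coincidences, call $P$ *nonexceptional* if the only sets $\Gamma_y(x,\theta)$ that it contains are points and straight segments.

**Theorem 2** *(Travel Time Lower Bounds)*

1. $T_B=\Omega(\varepsilon^{-1})$.
2. If $\mathcal M$ always contains $[x,y]$, then
$$\liminf_{\varepsilon\to0}\ \kappa_v\varepsilon^{1/2}T_{\mathcal M}\ge\frac14\int_0^L|k|^{1/2}\,ds.$$
This remains true if (4) is replaced by any control with $|v|\le\kappa_vr$.
3. If $P$ is nonexceptional, then every motion prediction satisfies
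$$\begin{aligned}
\liminf_{\varepsilon\to0}\ \kappa_v\varepsilon^{1/2}T_{\mathcal M}&\ge\int_0^L(c_\lambda|k|)^{1/2}\,ds&&\text{if }\lambda\ne2,\\
\liminf_{\varepsilon\to0}\ \kappa_v\varepsilon^{1/3}T_{\mathcal M}&\ge\int_0^L(|k'|/192)^{1/3}\,ds&&\text{if }\lambda=2.
\end{aligned}$$
A path on which $kk'$ never vanishes is nonexceptional for every $\lambda$.

*Proof.* See Appendix G.

Part 2 covers every convex prediction for (4), as well as $\mathcal M_{TC}$. It also covers the predictions of [2] and [3] under their own controllers, whose speeds are bounded by a gain times $r$.

### B. Upper Bounds for the Unicycle-Governor Dynamics

**Theorem 3** *(Travel Time Upper Bounds)*

1. For every $\lambda>0$, we have $T_B=O(\varepsilon^{-1})$ and $T_H\le T_{TC}\le T_{IC}=O(\varepsilon^{-1/2})$.
2. For $\lambda=2$,
$$\limsup_{\varepsilon\to0}\ \kappa_v\varepsilon^{1/3}T_H\le\int_0^L(|k'|/6)^{1/3}\,ds.$$
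3. Uniformly for $\lambda\in[3/2,3]$,
$$\kappa_vT_H=O\big(\varepsilon^{-1/3}+|\lambda-2|^{1/2}\varepsilon^{-1/2}\big).$$

These bounds are achieved by the governor (10), with a speed profile $w$, an initial goal $P(s(0))$ and a sufficiently large gain $\kappa_g$, all chosen according to $P$, $\varepsilon$ and the control gains.

*Proof.* See Appendix H.

Theorems 2 and 3 give the table in Section I, since a smaller prediction never has a larger travel time. Suppose that $\lambda=2$ and that $P$ is nonexceptional with nonconstant curvature. Then the horn is faster than every prediction containing $[x,y]$ by a factor $\Omega(\varepsilon^{-1/6})$. Its travel time is also asymptotically within a factor $32^{1/3}<3.2$ of the best possible with exact prediction and an arbitrary governor.

For $\lambda\ne2$ and a nonexceptional curved path, the ice-cream cone already has the optimal order. This agrees with the small gap between the cones and forward simulation that [1] reports at $\lambda=1.5$.

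## V. Conclusions

We bounded the forward-controlled unicycle by a positively inclusive horn, which lies inside the truncated ice-cream cone for all gains and has cubic error for $\lambda\ge1$. In narrow corridors around nonexceptional paths of nonconstant curvature, choosing $\lambda=2$ and using the horn lowers the travel time exponent from $1/2$ to the optimal value $1/3$.

The lower bounds concern navigation in which freezing the goal must always be safe, and do not restrict path tracking without that requirement. The upper bounds use a known smooth path, an aligned start, and a governor gain that grows as the clearance shrinks. The sharp constant at $\lambda=2$ and the effect of disturbances are left open.

## Appendix: Proofs

In Appendices A–C we take $\phi\ge0$, by reflection symmetry.

### A. Proof of Lemma 1

By (2) and (4),

$$\dot\phi=\kappa_v\max(0,\cos\phi)\sin\phi-\kappa_\omega\phi.$$

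For $\phi\ge\pi/2$, we have $v=0$ and $\dot\phi=-\kappa_\omega\phi<0$. Since $0$ is an equilibrium, the interval $(0,\pi/2)$ is entered and is positively invariant. On it, $\omega/\dot\alpha-1=N(\phi)$ and $\dot\phi=-\kappa_vN(\phi)\sin\phi\cos\phi$.

The function $N$ increases strictly from $\lambda-1$ to $\infty$ on $[0,\pi/2)$. Hence $\phi$ converges monotonically to $0$ if $\lambda\ge1$, and to the unique zero of $N$ if $\lambda<1$. In both cases $N(\phi(t))$ tends monotonically to $\nu$, which gives the nesting. Finally, $\dot r=-\kappa_vr\cos^2\phi$, and $\phi$ stays bounded away from $\pi/2$. ∎

### B. Proof of Proposition 1

Let $G(z)=z/\sqrt{1-z^2}$ for $0\le z<1$, and $G(z)=\infty$ for $z\ge1$. Differentiating (6) gives

$$\beta_n(e^{-\tau},\phi)=\int_0^\tau G(e^{-nu}\sin\phi)\,du. \tag{11}$$

Since $G$ is nondecreasing, $\beta_n$ is nonincreasing in $n$. Thus $\mathcal H_I$ grows with $I$.

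*Part 1.* Use subscripts $0$ and $1$ for the times $t$ and $t'$. Measure $\tau$ from time $t$, and put $\rho_1=r_1/r_0=e^{-\tau_1}$. By (3), for $u>0$,

$$e^{-bu}\sin\phi_0\le\sin\phi(u)\le e^{-au}\sin\phi_0,\qquad \alpha_1-\alpha_0=\int_0^{\tau_1}G(\sin\phi(u))\,du.$$

Split the integral (11) at $\tau_1$. Apply these bounds to $\sin\phi(u)$ on the first piece, and to $\sin\phi_1$ on the second. For every $\rho\in(0,1]$, this gives

$$\begin{aligned}
\alpha_1-\alpha_0+\beta_b(\rho,\phi_1)&\ge\beta_b(\rho_1\rho,\phi_0),\\
\alpha_1-\alpha_0+\beta_a(\rho,\phi_1)&\le\beta_a(\rho_1\rho,\phi_0).
\end{aligned}$$

Since $x_1-y=(x_0-y)\rho_1e^{i(\alpha_1-\alpha_0)}$, we obtain $\mathcal H_I(t')\subseteq\mathcal H_I(t)$. Also $x\in\mathcal H_I$, because $1\in K_I$.

*Part 2.* For finite $m\in I$ and $z\in[\sin\phi_0,1)$, prescribe

$$\sin\phi(u)=\min(e^{-mu}\sin\phi_0,\,z).$$

The corresponding index $n$ equals $m$, except that it switches to $0$ if $m<0$ and the value $z$ is reached. In that case $0\in I$, since $b\ge0$. The inputs $v=r$ and $\omega=(n+1)\sin\phi$ therefore realize this profile by an admissible motion.

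At a fixed $\tau$, the swept angle $\int_0^\tau G(\sin\phi(u))\,du$ is continuous on the connected set of parameters $(m,z)$. It tends to $\beta_b$ as $m\to b$. For $m=a$, it tends to $\beta_a$ as $z\to1$, by monotone convergence. Hence every angle strictly between these values is attained. Taking closures and using Part 1 proves the claim.

*Part 3.* The curve $\beta=\beta_\infty=0$ is the segment $[x,y]$. For $\rho\ge\sin\phi$, the curve $\beta=\beta_{-1}$ satisfies $\rho\sin(\beta+\phi)=\sin\phi$, and is the segment from $x$ to $x+re^{i\theta}\cos\phi$. For $\rho<\sin\phi$, all directions are allowed. This describes the union of the triangle and the disk that define $\mathcal M_{TC}$. ∎

### C. Proof of Theorem 1

*Part 1.* Since $x\in\mathcal M_H$, it suffices to prove positive inclusion. For $\phi=0$ the robot moves along $[x,y]$, and the claim is clear. For $0<\phi<\pi/2$, Lemma 1 and Proposition 1 give

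$$\mathcal H_{I(\phi(t'))}(t')\subseteq\mathcal H_{I(\phi(t))}(t')\subseteq\mathcal H_{I(\phi(t))}(t).$$

Now let $\phi\ge\pi/2$. If $\lambda\le1$, the ball contains all later predictions, because $r$ does not increase. If $\lambda>1$, the set (9) shrinks while the robot turns in place, because $\cos\phi$ increases. The inclusion extends across the instant at which $\phi=\pi/2$ by the continuity of $K$, which is proved independently in Appendix D.

*Part 2.* The inclusion follows from Proposition 1 for $0<\phi<\pi/2$, and is immediate otherwise. Let $0<\phi<\pi/2$ and $I(\phi)=[a,b]$, so that $b<\infty$. For $\rho$ slightly below $1$, both bounding angles are continuous and $0<\beta_b\le\beta_a<\pi$. Thus the horn omits the points of $[x,y]\setminus\{x\}$ near $x$, which belong to $\mathcal M_{TC}$.

*Part 3.* We have $G'(z)=(1-z^2)^{-3/2}$. For $n\ge0$ and $\rho=e^{-\tau}$, (11) and the inequality $e^{-\tau}\le e^{-u}$ give

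$$\rho\,|\partial_n\beta_n|\le\frac{\sin\phi}{\cos^3\phi}\int_0^\infty ue^{-(n+1)u}\,du=\frac{\sin\phi}{(n+1)^2\cos^3\phi}. \tag{12}$$

Integrating over $n\in[\lambda-1,N(\phi)]$ yields

$$\rho\,(\beta_\nu-\beta_{N(\phi)})\le\frac{\sin\phi}{\lambda\cos^3\phi}\Big(1-\frac{\sin2\phi}{2\phi}\Big)\le\frac{2\phi^3}{3\lambda\cos^3\phi}.$$

The left side, multiplied by $r$, is the length of the horn's arc at distance $\rho r$ from $y$. Each such arc contains a point of $\Gamma$, which proves the bound.

*Part 4.* Consider the midpoint of $[x,y]$. Points of $\Gamma$ with $\rho\notin[1/4,3/4]$ are at least $r/4$ away from it. For the other points, the swept angle $\beta$ satisfies

$$\sin\phi\int_0^{\log(4/3)}e^{-N(\pi/4)u}\,du\le\beta\le\beta_0(\tfrac14,\tfrac\pi4)=\log4<\tfrac\pi2,$$

by (11) and $G(z)\ge z$. Their distance from the line through $x$ and $y$ is $\rho r\sin\beta$, which is at least a positive multiple of $r\phi$ depending only on $\lambda$. ∎

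### D. Proof of Proposition 2

For $n\ge\nu>0$, $0<\phi<\pi/2$ and $\rho=e^{-\tau}$, we have

$$\partial_\phi\beta_n=\frac1n\Big(1-\frac{\rho^n\cos\phi}{\sqrt{1-\rho^{2n}\sin^2\phi}}\Big)\in\Big[0,\frac1\nu\Big],$$

$$0\ge\partial_n\beta_n=\frac{\tau\,G(\rho^n\sin\phi)-\beta_n}{n}\ge-\frac{\phi}{n^2}.$$

So $\beta_n$ is Lipschitz in $(\phi,1/n)\in[0,\pi/2]\times[0,1/\nu]$, uniformly in $\rho$. Moreover, $1/N=S/(\lambda-S)$ with $S=\sin(2\phi)/(2\phi)\in[0,1]$. This function is Lipschitz on $[0,\pi/2]$ and vanishes at $\pi/2$.

Both bounding angles of $K(\phi)$ are therefore Lipschitz on $[0,\pi/2]$, uniformly in $\rho$. They vanish at $\phi=0$, and at $\phi=\pi/2$ they agree with the uniformly Lipschitz bounds in (9). Since $K(\pi)=K(-\pi)$, the map $K$ is Lipschitz on the circle, with some constant $C$.

As $K$ lies in the unit disk, the Hausdorff distance between two predictions with goal distances $r,r'$ is at most

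$$|\Delta y|+|\Delta(x-y)|+C\min(r,r')\big(|\Delta\alpha|+|\Delta\theta|\big).$$

Here angle differences are measured on the circle, and the last term is absent if $rr'=0$. The inequality $\min(r,r')|\Delta\alpha|\le\frac\pi2|\Delta(x-y)|$ completes the proof for $\mathcal M_H$. Finally, $\sigma$ is 1-Lipschitz with respect to the Hausdorff distance. ∎

### E. Proof of Proposition 3

*Safety.* We use the goal-freezing argument of [10]. Suppose that $\mathcal M_H(t_1)\not\subseteq\mathcal F$. By continuity, there is a last time $t_0<t_1$ with $\mathcal M_H(t_0)\subseteq\mathcal F$. On $(t_0,t_1]$ we have $\sigma=0$, so the goal is fixed. Theorem 1 then gives $\mathcal M_H(t_1)\subseteq\mathcal M_H(t_0)$, a contradiction.

*Convergence.* The function $W=r(1+|\phi|)$ is locally Lipschitz in $(x,\theta,y)$, and so is absolutely continuous along solutions. At almost every time with $r>0$,

$$\dot r\le-\kappa_vr\max(0,\cos\phi)^2+\dot s,$$

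$$r\frac{d|\phi|}{dt}\le r|\dot\alpha|-\kappa_\omega r|\phi|\le-(\kappa_\omega-\kappa_v)r|\phi|+\dot s.$$

The second line also holds at almost every time with $|\phi|\in\{0,\pi\}$, because there $d|\phi|/dt=0$ and $\dot\alpha=\omega$. The function $\kappa_v\max(0,\cos\phi)^2+(\kappa_\omega-\kappa_v)|\phi|$ has a positive minimum. Hence, for some $c>0$,

$$\dot W\le-cW+(2+\pi)\dot s.$$

This remains true almost everywhere on $\{r=0\}$, where $\dot W=0$.

Since $\dot s\ge0$ is integrable, $W\to0$ and $s$ converges to some $s_\infty$. Thus $\mathcal M_H$ converges to the interior point $P(s_\infty)$, and $\sigma$ has a positive limit. By (10), this forces $s_\infty=L$. ∎

### F. Proof of Lemma 2

Pass to a subsequence that realizes the lower limit, and drop the index $j$. We may assume that the limit is finite, so $\varepsilon=O(r^2)$ in all three cases. Extend $P$ slightly beyond its ends as a simple $C^4$ arc.

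Choose Cartesian coordinates $X+iY$ with $y$ at $0$ and $x$ at $r$. Both points are within $o(r)$ of the path, so the direction of the $X$-axis approaches that of the tangent line at $P(s)$. Near the origin, the path is therefore a graph $Y=f(X)$, with $f$ bounded in $C^4$ along the sequence and

$$f'(0)\to0,\qquad |f''(0)|\to|k(s)|,\qquad |f'''(0)|\to|k'(s)|.$$

Every point of $\mathcal F_\varepsilon\cap B(y,r)$ then satisfies

$$|Y-f(X)|\le(1+o(1))\,\varepsilon. \tag{13}$$

In particular, $f(0)$ and $f(r)$ are $O(r^2)$. Hence $f'=O(r)$ and $f=O(r^2)$ on $[-r,r]$.

*Part 1.* Apply (13) with $Y=0$ at $X=0,r/2,r$. Then

$$\tfrac14|f''(0)|r^2+O(r^3)=|f(0)-2f(r/2)+f(r)|\le(4+o(1))\,\varepsilon,$$

which is the claim.

*Parts 2 and 3.* Turning in place does not change $\Gamma$, so we may assume that the initial heading error satisfies $|\phi_0|\le\pi/2$. By (13), the rescaled trajectory $\Gamma/r$ lies within $O(r)$ of the $X$-axis.

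This forces $\phi_0\to0$. Otherwise, continuous dependence on initial conditions would give a trajectory on that axis with $0<|\phi_0|\le\pi/2$. That is impossible, since such a trajectory has $\dot\alpha\ne0$ for $t>0$.

Near zero, (3) and (5) give $d\phi/d\tau=(1-\lambda)\phi+O(\phi^3)$. So for each fixed $\rho\in(0,1]$, the swept angle at distance $\rho r$ is

$$\phi_0\int_\rho^1u^{\lambda-2}\,du+O(\phi_0^3).$$

Taking $\rho=1/2$ shows that $\phi_0=O(r)$. Put $g(\rho):=\rho\int_\rho^1u^{\lambda-2}du$ and $g(0):=0$. The point of $\Gamma$ at distance $\rho r$ from $y$ then has $X=r\rho+O(r^3)$ and $Y=r\phi_0g(\rho)+O(r^4)$. By (13), for each fixed $\rho\in[0,1]$,

$$|f(r\rho)-r\phi_0g(\rho)|\le(1+o(1))\,\varepsilon+O(r^4). \tag{14}$$

Suppose $\lambda\ne2$. Then $g=(\rho-\rho^\lambda)/(\lambda-1)$, or $g=-\rho\log\rho$ if $\lambda=1$. The functions $1,\rho,g,\rho^2$ are thus linearly independent. Hence some combination $\Lambda$ of four point evaluations, with coefficients of absolute sum one, annihilates $1,\rho,g$ and has $2c_\lambda:=\Lambda(\rho^2)>0$. Apply $\Lambda$ to the function in (14) and expand $f$ about $0$. This gives

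$$c_\lambda|f''(0)|r^2\le(1+o(1))\,\varepsilon+O(r^3).$$

Suppose $\lambda=2$, so that $g=\rho-\rho^2$. We use the Chebyshev alternation points:

$$\Lambda(F):=\tfrac16\big(-F(0)+2F(\tfrac14)-2F(\tfrac34)+F(1)\big).$$

This functional annihilates all quadratics, and $\Lambda(\rho^3)=1/32$. Hence

$$|f'''(0)|\,r^3/192\le(1+o(1))\,\varepsilon+O(r^4).$$

Dividing by $r^2$ and $r^3$, respectively, proves Parts 2 and 3. ∎

### G. Proof of Theorem 2

A simple $C^2$ arc has a tubular neighbourhood. For small $\varepsilon$, each $x\in\mathcal F_\varepsilon$ therefore has a unique nearest path point $P(\Pi(x))$, and motions in $\mathcal F_\varepsilon$ satisfy

$$\Big|\frac{d}{dt}\Pi(x)\Big|\le\frac{|v|}{1-\varepsilon\max|k|}$$

almost everywhere. Also, every disk in $\mathcal F_\varepsilon$ has radius at most $\varepsilon$. A run certified by $\mathcal M_B$ thus has $|v|\le\kappa_v\varepsilon$, which proves Part 1.

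For the other three bounds, let $(p,D)$ be, respectively,

$$\big(2,(|k|/16)^{1/2}\big),\qquad\big(2,(c_\lambda|k|)^{1/2}\big),\qquad\big(3,(|k'|/192)^{1/3}\big).$$

Fix $\delta>0$. We claim that, for all small $\varepsilon$,

$$\mathcal M\subseteq\mathcal F_\varepsilon\quad\Longrightarrow\quad r\,\big(D(\Pi(x))-\delta\big)\le\varepsilon^{1/p}. \tag{15}$$

If not, there is a violating sequence with $\varepsilon_j\to0$, $x_j\to P(s)$, $D(s)\ge\delta$ and $\varepsilon_j^{1/p}/r_j\le D(s)-\delta/2$.

In Part 2, shorten $[x_j,y_j]$ to length $\varepsilon_j^{1/2}/(D(s)-\delta/2)$, keeping the endpoint $x_j$. The shortened segments contradict Part 1 of Lemma 2, which does not involve the control.

In Part 3, Lemma 2 gives a contradiction if $r_j\to0$. Otherwise, take $|\phi_j|\le\pi/2$ as before, and pass to convergent poses and goals with $\lim r_j>0$. By continuous dependence, $P$ contains a nonconstant trajectory $\Gamma$ that starts at $P(s)$. This is a straight segment because $P$ is nonexceptional. Hence $k(s)=k'(s)=0$, contradicting $D(s)>0$. This proves (15).

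Along a certified run, (15) and $|v|\le\kappa_vr$ give

$$\frac{d}{dt}\int_0^{\Pi(x)}\max(D-\delta,0)\,ds\le\frac{\kappa_v\varepsilon^{1/p}}{1-\varepsilon\max|k|}.$$

The run starts with $\Pi(x)=0$ and ends with $\Pi(x)=L-o(1)$. Integrating, and letting first $\varepsilon$ and then $\delta$ tend to zero, proves the bounds.

Finally, suppose that $P$ contains a nonconstant $\Gamma$ with goal $P(s)$. Apply Lemma 2 to its tails, with $r_j\to0$ and $\varepsilon_j=r_j^4$. This gives $k(s)=0$ if $\lambda\ne2$, and $k'(s)=0$ if $\lambda=2$. So a path on which $kk'$ never vanishes is nonexceptional. ∎

### H. Proof of Theorem 3

Rescale time so that $\kappa_v=1$. Fix a smooth positive function $h$ on $[0,L]$, and let $\mu>0$ be small. Consider the run with

$$y=P(s),\qquad\dot s=\mu h(s),\qquad s(0)=\mu h(0),$$

until $s=L$, after which the goal is held fixed. Constants in $O(\cdot)$ may depend on $P$, $h$ and $\lambda$, but not on $\mu$, $t$ or $\rho$. They are uniform for $\lambda\in[3/2,3]$.

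*Step 1: Reduction to a clearance estimate.* Suppose that the prediction stays within $(1-\delta)\varepsilon$ of $P$ until $s=L$, for some $\delta>0$. Then $\sigma\ge\delta\varepsilon$, and the run solves (10) with $w=\mu h$ for every $\kappa_g>\mu\max h/(\delta\varepsilon)$. After $s$ reaches $L$, positive inclusion keeps the run certified. Step 2 shows that $\phi$ is small at that moment, so $r$ then decays at a uniform exponential rate by Appendix A. The travel time is therefore at most

$$\frac1\mu\int_0^L\frac{ds}{h}+O\Big(\log\frac1\varepsilon\Big). \tag{16}$$

*Step 2: First-order tracking.* Put $\psi=\vartheta(s)-\alpha$ and $\gamma=\dot s/r=e^{-q}$. While $|\phi|<\pi/2$, differentiating $y-x=re^{i\alpha}$ gives $\dot r=r(\gamma\cos\psi-\cos^2\phi)$ and

$$\begin{aligned}
\dot q&=\gamma\cos\psi-\cos^2\phi-\mu h'(s),\\
\dot\phi&=\gamma\sin\psi+\sin\phi\cos\phi-\lambda\phi,\\
\dot\psi&=\mu h(s)k(s)-\gamma\sin\psi-\sin\phi\cos\phi.
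\end{aligned} \tag{17}$$

For $z=(q,\phi,\psi)$, this reads

$$\dot z=\begin{pmatrix}-1&0&0\\0&1-\lambda&1\\0&-1&-1\end{pmatrix}z+O(|z|^2)+O(\mu).$$

The lower block has trace $-\lambda$ and determinant $\lambda$, so the matrix is Hurwitz. A quadratic Lyapunov function $V$ for it satisfies $\dot V\le-cV+O(\mu)\sqrt V$ near zero, with $c>0$. Since $z(0)=O(\mu)$, we get $z=O(\mu)$ until $s=L$. In particular, the run exists, avoids the discontinuities of (4), and satisfies

$$\gamma=1+O(\mu),\qquad r=\mu h(s)+O(\mu^2),\qquad\dot r=(\gamma-1)r+O(\mu^3)=O(\mu^2). \tag{18}$$

*Step 3: The path behind the goal.* We have $r\le|P(s)-P(0)|$ throughout. Indeed, equality holds initially. While $s$ is below a small fixed constant, the right side grows at rate at least $\dot s/2$, whereas $\dot r=O(\mu^2)$. Afterwards, the right side is bounded below by a positive constant.

For each $\rho\in(0,1]$, going backwards along $P$ from $y$ therefore leads to a first point at distance $\rho r$ from $y$. Write it as $y-\rho re^{i\alpha_P}$. Taylor expansion shows that $P(s)-P(s-u)$ has modulus $u+O(u^3)$ and argument

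$$\vartheta(s)-\tfrac12k(s)u+\tfrac16k'(s)u^2+O(u^3).$$

With $A:=k(s)r/2$ and $Q:=k'(s)r^2/2$, it follows that

$$\alpha_P=\vartheta(s)-A\rho+\tfrac13Q\rho^2+O(\mu^3). \tag{19}$$

Thus $\alpha_P-\alpha=O(\mu)$, and $[x,y]$ lies within $O(\mu^2)$ of $P$. The same holds for $\mathcal M_{IC}$, which lies within $r|\sin\phi|$ of $[x,y]$. The ball lies within $r=O(\mu)$ of $P$.

Take $h=1$, and let $\mu$ be a small multiple of $\varepsilon^{1/2}$ for the cone, or of $\varepsilon$ for the ball. Then (16) and Theorem 1 prove Part 1.

*Step 4: Second-order tracking.* Now let $\lambda\in[3/2,3]$ and $E:=\mu^3+|\lambda-2|\mu$. From (17), (18) and $\mu hk=2\gamma A$, we obtain

$$\begin{aligned}
\dot\phi&=\gamma\psi-\phi+O(E),&\dot A&=Q+(\gamma-1)A+O(E),\\
\dot\psi&=2\gamma A-\gamma\psi-\phi+O(E),\qquad&\dot Q&=O(E).
\end{aligned}$$

In the variables $\xi:=\phi-A+Q$ and $\eta:=\psi-A$, the curvature terms cancel:

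$$\dot\xi=-\xi+\gamma\eta+O(E),\qquad\dot\eta=-\xi-\gamma\eta+O(E).$$

Let $R:=(\xi^2+\eta^2)^{1/2}$. For small $\mu$,

$$\tfrac12\tfrac{d}{dt}R^2=-\xi^2-\gamma\eta^2+(\gamma-1)\xi\eta+O(E)R\le-\tfrac12R^2+O(E)R.$$

Initially, $\phi$ and $\psi$ are the angles between the chord $[P(0),P(s(0))]$ and the path tangents at its ends. Each differs from $A$ by at most a multiple of $s(0)^2$. Hence $R(0)\le C_Ps(0)^2$, where $C_P$ depends only on $P$, and until $s=L$,

$$R\le C_Ph(0)^2\mu^2+O(E). \tag{20}$$

*Step 5: Distance from the horn to the path.* Every $n\in I(\phi)$ satisfies $n\ge0$ and $|n-1|\le|\lambda-2|+O(\mu^2)$. Also $\beta_1(\rho,|\phi|)=(1-\rho)|\phi|+O(\mu^3)$. By (12), each point of $\mathcal M_H\setminus\{y\}$ can therefore be written as $y-\rho re^{i(\alpha+\beta)}$, with

$$\rho\beta=\rho(1-\rho)\phi+O(E).$$

Using (19), $\psi=A+\eta$ and $\phi=A-Q+\xi$, we find

$$\rho(\alpha+\beta-\alpha_P)=-\rho\eta+\rho(1-\rho)\xi-\tfrac13Q\big(1-(1-\rho)^3\big)+O(E).$$

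The distance from this point to $P$ is at most $r$ times the absolute value of this expression. By (18) and (20),

$$\max_{\zeta\in\mathcal M_H}\operatorname{dist}(\zeta,P)\le\Big(\frac{|k'(s)|\,h(s)^3}{6}+2C_Ph(0)^2\max h\Big)\mu^3+O\big(\mu^4+|\lambda-2|\mu^2\big). \tag{21}$$

*Step 6: Choice of the speed profile.* For Part 3, take $h=1$, and let $1/\mu$ be a sufficiently large fixed multiple of $\varepsilon^{-1/3}+|\lambda-2|^{1/2}\varepsilon^{-1/2}$. The right side of (21) is then at most $\varepsilon/2$, and (16) gives the bound.

For Part 2, let $\lambda=2$, $\mu=\varepsilon^{1/3}$ and $0<\delta<1/3$. Put

$$\bar h:=\Big(\frac{6(1-3\delta)}{|k'|+\delta}\Big)^{1/3}.$$

Choose a smooth $h$, independent of $\varepsilon$, such that

$$0<h\le\bar h,\qquad 2C_Ph(0)^2\max\bar h\le\delta,\qquad\int_0^L\frac{ds}{h}\le\int_0^L\frac{ds}{\bar h}+\delta.$$

To obtain it, approximate $\bar h$ from below, and then lower the approximation to the required positive value at $s=0$ over a sufficiently short initial interval.

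The right side of (21) is now at most $(1-2\delta)\varepsilon+O(\varepsilon^{4/3})$, which is at most $(1-\delta)\varepsilon$ for small $\varepsilon$. By (16),

$$\limsup_{\varepsilon\to0}\varepsilon^{1/3}T_H\le\int_0^L\Big(\frac{|k'|+\delta}{6(1-3\delta)}\Big)^{1/3}ds+\delta.$$

Letting $\delta\to0$ proves Part 2. ∎
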